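\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\E}{\mathcal E}
\newcommand{\PP}{\mathcal P}
\newcommand{\Leb}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\GIF}{\mathrm{GIF}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\cost}{cost}

\title{Generalized incompressible flows on a grid: sharp convergence conditions and error estimates for the Sinkhorn scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
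Benamou, Carlier and Nenna compute Brenier's generalized incompressible flows by minimizing an entropy. On the torus they prove $\Gamma$-convergence as the noise $\eps$ vanishes, for a fixed time step $h$, continuous space and endpoint data of finite entropy. We let $\eps$, $h$ and the mesh size $a$ vanish together, for arbitrary data. The discrete minimizers converge to solutions of Brenier's problem for all data if and only if $h/a+\eps h/a^2+(a/h)e^{-a^2/(2\eps h)}\to\infty$. The functionals $\Gamma$-converge to the kinetic action if and only if $a^2=o(h(h+\eps))$. We also bound the error on the optimal action by $C(h^{2/(d+2)}+\eps|\log\eps|+a^2/h^2)$, uniformly in the data.
\end{abstract}

\textbf{MS Classification:} 76M30, 65K10, 49Q22.

\section{Introduction}

On the flat torus $\T^d=\R^d/2\pi\Z^d$, the velocity $v$ and the pressure $p$ of an ideal incompressible fluid satisfy Euler's equations
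\[\partial_tv+(v\cdot\nabla)v+\nabla p=0,\qquad \operatorname{div}v=0.\]
Arnold \cite{Arn} interpreted their solutions as geodesics of the group of volume-preserving diffeomorphisms. Brenier \cite{Bre} relaxed the search for shortest geodesics into a linear program. Let $\Leb$ be the uniform probability on $\T^d$, let $\Omega=C([0,T],\T^d)$, and let $\pi_{0,T}$ be a probability on $\T^d\times\T^d$ with both marginals equal to $\Leb$. The set $\GIF(\pi_{0,T})$ of generalized incompressible flows consists of those $Q\in\PP(\Omega)$ under which every $\omega(t)$ has law $\Leb$ and $(\omega(0),\omega(T))$ has law $\pi_{0,T}$. Brenier's problem is
\begin{equation}\label{brenier}
V:=\min_{Q\in\GIF(\pi_{0,T})}\E(Q),\qquad \E(Q):=\int E\,dQ,\qquad E(\omega):=\frac12\int_0^T|\dot\omega|^2dt .
\end{equation}
It has solutions, and $V$ is bounded by a constant depending only on $d$ and $T$ \cite{Bre}.

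Benamou, Carlier and Nenna \cite{BCN} approximate \eqref{brenier} in three stages. They impose incompressibility only at the multiples of a time step $h$, add an entropy with weight $\eps$, and run Sinkhorn's algorithm on a grid of mesh $a$. Their main theorem \cite[Theorem 4.3]{BCN} justifies the second stage: it gives $\Gamma$-convergence as $\eps\to0$ when $h$ is fixed, there is no grid, and $\pi_{0,T}$ has finite entropy. Baradat and Monsaingeon \cite{BM} extended it to continuous time, that is, to the Bredinger problem of \cite{ACLZ}, and allowed the data to depend on $\eps$. Rates in the number of marginals have been obtained for entropic problems at fixed noise \cite{YKS,DR}. For a different, Lagrangian discretization of \eqref{brenier}, M\'erigot and Mirebeau \cite{MM} proved convergence and an upper bound on the discrete energy, under regularity assumptions on the solution.

None of these results covers the finite problem that Sinkhorn's algorithm actually solves. Grids have been studied in neighbouring settings: by Berman \cite{Ber} for two marginals, by Matthes and S\"ollner \cite{MS} for entropic JKO steps of fixed length, and by Hraivoronska and Santambrogio \cite{HS} for the unregularized JKO scheme, where the mesh is taken small compared with the time step.

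We have two goals. The first is to decide exactly when the full scheme converges as $(\eps,h,a)\to0$. We prove that its minimizers converge to solutions of \eqref{brenier}, for all data, if and only if
\begin{equation}\label{A}
\frac ha+\frac{\eps h}{a^2}+\frac ah\exp\Big(-\frac{a^2}{2\eps h}\Big)\to\infty .
\end{equation}
The functionals themselves $\Gamma$-converge to the kinetic action if and only if the stronger condition
\begin{equation}\label{B}
\frac{a^2}{h(h+\eps)}\to0
\end{equation}
holds. When \eqref{A} fails, we identify the non-quadratic Lagrangians that replace $|v|^2/2$. No entropy condition is imposed, so deterministic data are included. The second goal is an error estimate valid for all data. Its main ingredient is a rate for the time discretization of \eqref{brenier}. To our knowledge no such rate was available without regularity assumptions.

Section \ref{sec-scheme} describes the scheme and states the two theorems. Section \ref{sec-kernel} studies the Gaussian kernel on a lattice. The convergence conditions are established in Section \ref{sec-conv} and the error estimates in Section \ref{sec-rate}.

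\section{Discretization in time and space}\label{sec-scheme}

We give $\Omega$ the uniform topology and $\PP(\Omega)$ the weak topology. Relative entropy is denoted by $H$, and entropy relative to a power of $\Leb$ by $\Ent$. The function $\chi$ is $0$ on $\GIF(\pi_{0,T})$ and $+\infty$ elsewhere. We write $g_t$ for the heat kernel of $\frac12\Delta$ with respect to $\Leb$.

Let $N\ge2$ and $h=T/N$. Let $\Gamma_N(\pi_{0,T})$ be the set of laws of $(x_0,\dots,x_N)$ such that $x_k\sim\Leb$ for all $k$ and $(x_0,x_N)\sim\pi_{0,T}$. The time-discrete value is
\begin{equation}\label{VN}
V_N:=\min_{\gamma\in\Gamma_N(\pi_{0,T})}\frac1{2h}\sum_{k=0}^{N-1}\int\dist^2(x_k,x_{k+1})\,d\gamma .
\end{equation}
One has $V_N\le V$ and $V_N\to V$ \cite[Section 2]{BCN}.

Let now $a=2\pi/M$ with $M$ a positive integer, let $G=(a\Z/2\pi\Z)^d$, and let $\Leb_a$ be the uniform probability on $G$. Rounding both endpoints by $x\mapsto a\lfloor x/a\rfloor$ sends $\pi_{0,T}$ to a probability $\pi^a$ on $G^2$. Let $\Gamma_N^a$ be the set of laws on $G^{N+1}$ with $x_k\sim\Leb_a$ for all $k$ and $(x_0,x_N)\sim\pi^a$. Let $K$ be the probability on $G$ proportional to $g_{\eps h}$. For $\gamma\in\Gamma_N^a$ set
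\begin{equation}\label{F}
F(\gamma):=H(\gamma|\theta^a)-H(\pi^a|\Leb_a\otimes\Leb_a),\qquad \theta^a:=M^{-d}\prod_{k=0}^{N-1}K(x_{k+1}-x_k).
\end{equation}
The unique minimizer of $F$ is the limit of the Sinkhorn iterations of \cite[Section 5]{BCN}. The subtracted term is a constant, and removing it is what allows singular data. We identify $\gamma$ with the law of its piecewise geodesic interpolation, ties being broken by a fixed rule, and put $F=+\infty$ on the rest of $\PP(\Omega)$.

\begin{thm}\label{main}
Let $d\ge1$ and let $(\eps,h,a)\to(0,0,0)$ along a sequence.
\begin{itemize}
\item[(i)] Condition \eqref{A} holds if and only if, for every $\pi_{0,T}$, the minimizers of $F$ are relatively compact and all their cluster points solve \eqref{brenier}. In that case $\tau F$ $\Gamma$-converges to $\E+\chi$, where $\tau\in(0,\eps]$ is given by \eqref{tau}.
\item[(ii)] Condition \eqref{B} holds if and only if, for every $\pi_{0,T}$, $\eps F$ $\Gamma$-converges to $\E+\chi$.
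\end{itemize}
\end{thm}

For instance, suppose that $h\sim a^{3/2}$ and $\eps h=ca^2/|\log a|$. Then the minimizers converge for all data exactly when $c>1$, although the width $\sqrt{\eps h}$ of the kernel is a vanishing fraction of the mesh.

In the next statement we also allow $a=0$. By this we mean that $\Ent(\pi_{0,T})<\infty$ and that $F(\gamma)=H(\gamma|\theta)-\Ent(\pi_{0,T})$ on $\Gamma_N(\pi_{0,T})$, where $\theta=\prod_kg_{\eps h}(x_{k+1}-x_k)\Leb^{\otimes(N+1)}$. Up to the constant $\eps\Ent(\pi_{0,T})$, the functional $\eps F$ is then the one in \cite[Theorem 4.3]{BCN}.

\begin{thm}\label{rate}
There is $C=C(d,T)$ such that, for all $\pi_{0,T}$, $N\ge2$, $\eps\in(0,\frac12]$ and $a$,
\begin{gather}
0\le V-V_N\le Ch^{\frac2{d+2}},\label{rate1}\\
|\eps\min F-V|\le C\Big(h^{\frac2{d+2}}+\eps|\log\eps|+\frac{a^2}{h^2}\Big).\label{rate2}
\end{gather}
\end{thm}

We do not claim that the exponent $2/(d+2)$ is optimal. Remark \ref{lower} shows that the optimal one is at most $1$.

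\section{The Gaussian kernel on a lattice}\label{sec-kernel}

Set
\[s:=\frac{\eps h}{a^2},\qquad u:=\frac ah,\qquad\text{so that}\qquad\eps=hsu^2=asu .\]
Since $g_{\eps h}$ is a periodized Gaussian, $K$ is the law of $aJ$ modulo $2\pi$, where $J\in\Z^d$ has law $\kappa^{\otimes d}$ and
\[\kappa(j):=\frac{e^{-j^2/2s}}{\Theta(0)},\qquad\Theta(c):=\sum_{j\in\Z}e^{-(j-c)^2/2s}=\sqrt{2\pi s}\sum_{l\in\Z}e^{-2\pi^2sl^2}\cos(2\pi lc).\]
The last equality is Poisson's formula. Let $\sigma^2$ be the variance of $\kappa$, let $\Lambda(\vartheta)=\log\sum_j\kappa(j)e^{\vartheta j}$, and let $I$ be the Legendre transform of $\Lambda$. The function $I$ is even, convex and real analytic, with $I(0)=0$. Let $P$ be the Legendre transform of $\cosh-1$. Since $P'=\operatorname{arsinh}$, the ratio $P(z)/z^2$ decreases and $P(z)\asymp z\log(1+z)$ on $(0,\infty)$. Here $\asymp$ means equality up to bounded factors.

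\begin{lem}\label{gauss}
\begin{itemize}
\item[(a)] We have $\Lambda(\vartheta)\le s\vartheta^2/2$ and $\sigma^2<s$. The function $I(\mu)-\mu^2/2s$ is $1$-periodic and non-constant, and $\mu^2\le2sI(\mu)\le\mu^2+|\mu|$.
\item[(b)] If $s\ge1$, then $\sigma^2\ge s/2$ and $2sI(\mu)\le(1+e^{-s})\mu^2$. If $s$ stays bounded, then $\sigma^2\asymp e^{-1/2s}$.
\item[(c)] For $|\mu|<1$, we have $(1-|\mu|)I(\mu)\le\sigma^2P(\mu/\sigma^2)\le I(\mu)$.
\item[(d)] For $\xi\in\R$, we have $0\le\sum_j\kappa(j)e^{ij\xi}\le e^{-\sigma^2(1-\cos\xi)}$.
\end{itemize}
\end{lem}

\begin{proof}
Completing the square gives $\Lambda(\vartheta)=s\vartheta^2/2+\log(\Theta(s\vartheta)/\Theta(0))$, hence
\[I(\mu)-\frac{\mu^2}{2s}=\sup_c\Big[\log\frac{\Theta(0)}{\Theta(c)}-\frac{(\mu-c)^2}{2s}\Big].\]
Poisson's formula shows that $\Theta\le\Theta(0)$ and $\Theta''(0)<0$. This gives the bounds on $\Lambda$ and $\sigma^2$. The displayed function is periodic, nonnegative and zero on $\Z$, and it is non-constant because $I''(0)=1/\sigma^2>1/s$. Convexity of $I$ between consecutive integers completes (a). For $s\ge1$, Poisson's formula gives $|\Lambda''/s-1|\le e^{-s}/2$, whence the first part of (b). The second part is read off the series defining $\sigma^2$.

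As in Kemp's description of $\kappa$ \cite{Kem}, Jacobi's triple product identity gives, for complex $\vartheta$,
\[\sum_j\kappa(j)e^{\vartheta j}=\prod_{n\ge1}\big(1+\alpha_n(\cosh\vartheta-1)\big),\qquad\alpha_n=\frac1{1+\cosh\frac{2n-1}{2s}}\le\frac12 .\]
In particular $\sum\alpha_n=\sigma^2$, and (d) follows. For real $\vartheta$ put $y=\sigma^2(\cosh\vartheta-1)$. Then $\log(1+y)\le\Lambda(\vartheta)\le y$, and the upper bound gives the second inequality in (c). If $\mu=\Lambda'(\vartheta)\in[0,1)$, then $\mu\ge\sigma^2\sinh\vartheta/(1+y)\ge y/(1+y)$, so $\Lambda(\vartheta)\ge y/(1+y)\ge(1-\mu)y$. Therefore
\[I(\mu)\le(1-\mu)\sigma^2P\Big(\frac\mu{(1-\mu)\sigma^2}\Big)\le\frac{\sigma^2P(\mu/\sigma^2)}{1-\mu}.\qedhere\]
\end{proof}

Averaging $e^{\Lambda(\vartheta)}\le e^{s\vartheta^2/2}$ over a centered Gaussian $\vartheta$ of variance $1/2s$ gives $\sum\kappa(j)e^{j^2/4s}\le\sqrt2$. The Gibbs variational inequality then shows that every $p\in\PP(\Z)$ with $H(p|\kappa)<\infty$ satisfies
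\begin{equation}\label{gibbs}
I\Big(\sum_jjp(j)\Big)\le H(p|\kappa),\qquad a^2\sum_jj^2p(j)\le4\eps h\big(H(p|\kappa)+1\big).
\end{equation}

A particle with velocity $v$ crosses $v/u$ cells per step, at an entropic cost $I(v/u)$. We normalize this cost so that unit speed costs $\frac12$ per unit time:
\begin{equation}\label{tau}
\tau:=\frac h{2I(1/u)},\qquad\ell(v):=\frac\tau hI\Big(\frac vu\Big),\qquad\lambda:=u\sigma^2 .
\end{equation}

\begin{lem}\label{norm}
With a universal constant $C$,
\[\ell(v)\le\frac{1+3v^2}2,\qquad\frac{\eps h}{h+a}\le\tau\le\eps,\qquad\tau\le Ca(1+\lambda),\qquad\frac\tau s\le C(\eps+h+a).\]
\end{lem}

\begin{proof}
If $0<\mu'\le\mu$, then $I(\mu)/\mu^2\le3I(\mu')/\mu'^2$. This follows from Lemma \ref{gauss}(c) when $\mu\le\frac12$, and from Lemma \ref{gauss}(a) when $\mu\ge\frac12$. It gives the first bound. The second is Lemma \ref{gauss}(a) at $\mu=1/u$.

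If $s\ge1$ or $u\le2$, then $\tau\le asu\le2a(1+\lambda)$ and $\tau/s\le\eps/s\le\max(\eps,4h)$. If $s<1$ and $u>2$, Lemma \ref{gauss}(c) gives $\tau\asymp a/\log(1+1/\lambda)\le a(1+\lambda)$. When $\lambda\le e^{-1/4s}$, this yields $\tau\le Cas$. Otherwise $\tau\le Ca\lambda e^{1/4s}=C\eps\sigma^2e^{1/4s}/s\le C\eps s$.
\end{proof}

\begin{lem}\label{regimes}
Suppose that $(s,u,\lambda)\to(\bar s,\bar u,\bar\lambda)$ in $[0,\infty]^3$. Then $\ell$ converges locally uniformly to a function $L$ with $L(1)=\frac12$, given up to a positive factor by the following table.
\begin{center}
\begin{tabular}{|c|l|l|}
\hline
I & $\bar u=0$ or $\bar s=\infty$ & $v^2$\\
II & $\bar u=\infty$, $\bar s<\infty$, $\bar\lambda=\infty$ & $v^2$\\
III & $\bar u=\infty$, $0<\bar\lambda<\infty$ & $P(v/\bar\lambda)$\\
IV & $\bar u=\infty$, $\bar\lambda=0$ & $|v|$\\
V & $0<\bar u<\infty$, $0<\bar s<\infty$ & $I(v/\bar u)$, computed with $s=\bar s$\\
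VI & $0<\bar u<\infty$, $\bar s=0$ & piecewise affine interpolant of $v^2$ on $\bar u\Z$\\
\hline
\end{tabular}
\end{center}
In case I, $\tau/\eps\to1$. In case II, $\lim\tau/\eps<1$. In cases III--VI, $L$ is not a polynomial on any neighbourhood of $0$. Condition \eqref{B} holds exactly in case I, and \eqref{A} exactly in cases I and II.
\end{lem}

\begin{proof}
The six cases are exhaustive, and by convexity it suffices to check pointwise convergence. Case I follows from $(\eps/\tau)\ell(v)=su^2I(v/u)$ and Lemma \ref{gauss}(a),(b). If $\bar u=\infty$, Lemma \ref{gauss}(c) gives $I(v/u)\sim\sigma^2P(v/\lambda)$. This yields cases II--IV, and $\tau/\eps\sim\sigma^2/s$ in case II. Case V is the continuity of $I$ in $s$. If $s\to0$ and $0<\mu<1$, then
\[\mu\ge2sI(\mu)\ge2s\sigma^2P(\mu/\sigma^2)\to\mu,\]
and periodicity gives case VI.

In case V, if $I$ were a polynomial near $0$, then by analyticity $I(\mu)-\mu^2/2\bar s$ would be a non-constant periodic polynomial, which is impossible. The other three cases are clear. Finally, \eqref{B} says that $u^{-2}+s\to\infty$, and \eqref{A} that $u^{-1}+s+ue^{-1/2s}\to\infty$. Outside case I, the sum $u^{-1}+s$ is bounded and $ue^{-1/2s}\asymp\lambda$.
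\end{proof}

The linear cost in case IV is the one found by L\'eonard \cite{Leo} for slowed-down random walks on a fixed graph.

\section{Convergence as noise, time step and mesh vanish}\label{sec-conv}

In this section $(\eps,h,a)\to0$ along a sequence, whose index is omitted. Given a limit $L$ of $\ell$, we lift $\omega\in\Omega$ to $\R^d$ and set
\[E_L(\omega):=\sup_{0\le r_0<\dots<r_n<T}\ \sum_{j<n}\sum_{i=1}^d(r_{j+1}-r_j)L\Big(\frac{\omega^i(r_{j+1})-\omega^i(r_j)}{r_{j+1}-r_j}\Big),\qquad\E_L(Q):=\int E_L\,dQ .\]
The supremum is a monotone limit along any increasing sequence of partitions with dense union. It equals $\int_0^T\sum_iL(\dot\omega^i)\,dt$ for $H^1$ paths, and $E_L=E$ when $L(v)=v^2/2$.

\begin{prop}\label{gamma}
Assume that $\ell\to L$ locally uniformly.
\begin{itemize}
\item[(a)] If $\gamma\to Q$, then $\liminf\tau F(\gamma)\ge\E_L(Q)+\chi(Q)$.
\item[(b)] If $L(v)=v^2/2$, every sequence along which $\tau F$ is bounded above is relatively compact.
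\item[(c)] If $Q\in\GIF(\pi_{0,T})$ and $\E(Q)<\infty$, there are $\gamma\to Q$ with $\limsup\tau F(\gamma)\le\E_L(Q)$.
\end{itemize}
\end{prop}

\subsection{Compactness and the $\Gamma$-liminf inequality}

\begin{proof}[Proof of Proposition \ref{gamma}(a),(b)]
We may assume that $\tau F(\gamma)$ is bounded above. Then $\gamma\in\Gamma_N^a$, so every cluster point belongs to $\GIF(\pi_{0,T})$.

We first show that the constant subtracted in \eqref{F} is harmless before the final time. Fix $t\in(0,T)$ and let $m=\lceil t/h\rceil$. Let $H_m$ be the relative entropy of the law of $(x_0,\dots,x_m)$ under $\gamma$ with respect to its law under $\theta^a$. Forgetting $x_{m+1},\dots,x_{N-1}$ and using the chain rule, we get
\[H(\gamma|\theta^a)\ge H_m+\EE H\big(\Law(x_N|x_0,\dots,x_m)\,\big|\,\Leb_a\big)-\log\big(M^d\max K^{*(N-m)}\big).\]
By convexity, the middle term is at least $\EE H(\Law(x_N|x_0)|\Leb_a)=H(\pi^a|\Leb_a\otimes\Leb_a)$. For the last term, note that $\sigma^2a^2/h=a\lambda\le\eps$. Fourier inversion, Lemma \ref{gauss}(d) and Lemma \ref{norm} give
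\[\big(M^d\max K^{*(N-m)}\big)^{1/d}\le\sum_{|l|\le M/2}e^{-(N-m)\sigma^2(1-\cos al)}\le C_t\min\Big(\frac1a,\frac1{\sqrt{a\lambda}}\Big)\le\frac{C_t}\tau .\]
Hence
\begin{equation}\label{Hm}
\tau H_m\le\tau F(\gamma)+d\tau\log(C_t/\tau)=\tau F(\gamma)+o(1).
\end{equation}

Next we separate drift from noise, as in the weak convergence approach to large deviations \cite{DE}. Lift the law of $(x_0,\dots,x_m)$ to a law of $(x_0,J_1,\dots,J_m)$ by pulling back its density under $x_k=x_0+a(J_1+\dots+J_k)$ modulo $2\pi$. The lift has entropy $H_m$ relative to $\Leb_a\otimes\kappa^{\otimes dm}$. Let $b_k=\EE[J_k|x_0,J_1,\dots,J_{k-1}]$, and let $A$ be the piecewise affine path with $A(kh)=x_0+a(b_1+\dots+b_k)$. The chain rule, \eqref{gibbs} and the bound $\eps h\le(h+a)\tau$ give
\begin{equation}\label{drift}
\EE\int_0^t\sum_i\ell(\dot A^i)\le\tau H_m,\qquad\EE\sum_{k\le m}|aJ_k|^2\le4(h+a)\tau H_m+4d\eps T\to0 .
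\end{equation}
By the second estimate and Doob's inequality, the uniform distance on $[0,t]$ between $A$ modulo $2\pi$ and the interpolated path tends to $0$ in $L^2$.

If $\gamma\to Q$, then $A$ modulo $2\pi$ therefore converges in law to the restriction of $Q$ to $[0,t]$. Increments of the lift are continuous functions of a path in $\T^d$. On a fixed partition of $[0,t]$, apply Jensen's inequality and Fatou's lemma to the first estimate in \eqref{drift}. Together with \eqref{Hm}, this bounds the $Q$-mean of the corresponding sum in $E_L$ by $\liminf\tau F(\gamma)$. Monotone convergence gives (a).

For (b), fix $R\ge1$. Eventually $\ell(v)\ge R|v|/4$ for all $|v|\ge R$, by convexity. Then
\[|A(r')-A(r)|\le dR|r'-r|+\frac4R\int_0^t\sum_i\ell(\dot A^i)\qquad\text{for }r,r'\in[0,t].\]
As $R$ is arbitrary, \eqref{drift} gives tightness on $[0,2T/3]$. Time reversal gives tightness on $[T/3,T]$.
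\end{proof}

\subsection{The $\Gamma$-limsup inequality}

In \cite{BCN,BM}, recovery sequences are obtained by adding independent noise to the paths. On a lattice, the law of an optimal step depends on the velocity by more than a translation. We therefore keep only the one-time marginals of such a construction, which ensures exact incompressibility, and we connect them as cheaply as possible.

A \emph{move} from $\rho\in\PP(\Z)$ to $\rho'\in\PP(\Z)$ is a family $(p_y)_{y\in\Z}$ in $\PP(\Z)$ with $\sum_y\rho(y)p_y(\cdot-y)=\rho'$. Its \emph{cost} is $\sum_y\rho(y)H(p_y|\kappa)$, and its \emph{drifts} are the means of the $p_y$. For $\eta\in\PP(\Z)$, the averages
\begin{equation}\label{conv}
\tilde p_y=\frac{\sum_z\eta(z)\rho(y-z)p_{y-z}}{(\eta*\rho)(y)}
\end{equation}
form a move from $\eta*\rho$ to $\eta*\rho'$. By convexity its cost is no larger, and its drifts are averages of the original ones.

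Let $Z=U+wZ'$, where $U$ is uniform on $[0,1]$ and $Z'$ is independent of $U$ with density $\frac12e^{-|z|}$. For $x\in\R$, let $\rho_x$ be the law of $\lfloor x+Z\rfloor$. Its mean is $x$. The point of the next lemma is its uniformity in $s$.

\begin{lem}\label{move}
For every $\delta\in(0,1)$ there is $w\ge1$ with the following property. For all $s>0$ and $x,\mu\in\R$, there is a move from $\rho_x$ to $\kappa*\rho_{x+\mu}$ whose cost is at most $(1+\delta)I(\mu)$ and whose drifts are within $\delta|\mu|$ of $\mu$.
\end{lem}

\begin{proof}
Any such move has average drift $\mu$. Shifting every $p_y$ by an integer $n$ thus replaces $\mu$ by $\mu+n$ and adds $(n^2+2n\mu)/2s=I(\mu+n)-I(\mu)$ to the cost. Also, $\rho_{-x}$ is the reflection of $\rho_x$. So we may assume that $0\le\mu\le\frac12$.

Write $\nabla f(y)=f(y)-f(y-1)$ and let $f(y)=\mathbb P(y+1-\mu\le x+Z<y+1)$. Then $\rho_{x+\mu}=\rho_x-\nabla f$. The logarithm of the density of $Z$ is $1/w$-Lipschitz, so
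\begin{equation}\label{flat}
\mu e^{-1/w}\le\frac{f(y)}{\rho_x(y)}\le\mu e^{1/w},\qquad e^{-|j|/w}\le\frac{\rho_x(y-j)}{\rho_x(y)}\le e^{|j|/w}.
\end{equation}

\emph{Case $s\ge s_0$, with $s_0\ge1$ to be chosen.} Put $\beta_y=f(y)/\rho_x(y)$ and $p_y=(1-\beta_y)\kappa+\beta_y\kappa(\cdot-1)$. This is a move with the required target and with drifts $\beta_y$. The ratio $r=\kappa(\cdot-1)/\kappa$ satisfies $\sum\kappa r^n=e^{n(n-1)/2s}$ for integers $n$. Hence $\sum\kappa(r-1)^2=e^{1/s}-1$ and $\sum\kappa(r-1)^4\le Cs^{-2}$. Since $(1+z)\log(1+z)\le z+z^2/2+|z|^3$ for $z\ge-1$, we obtain
\[H(p_y|\kappa)\le\frac{\beta_y^2}{2s}(1+Cs^{-1/2})\le e^{2/w}(1+Cs_0^{-1/2})I(\mu).\]
We fix $s_0=s_0(\delta)$ so large that this suffices for all large $w$.

\emph{Case $s<s_0$.} Constants may now depend on $s_0$. For $\nu\in[0,\frac12]$, let $\kappa_\nu$ be the exponential tilt of $\kappa$ with mean $\nu$, and let $\sigma_\nu^2=1/I''(\nu)$ be its variance. Then $\kappa_\nu(j)$ is proportional to $e^{-(j-c)^2/2s}$ for some $c\in[0,\frac12]$. For $j\ne0$ we have $(j-c)^2-(1-c)^2\ge|j|(|j|-1)$, so
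\begin{equation}\label{tail}
\sum_{j\ne0}e^{2|j|}\kappa_\nu(j)\le C\kappa_\nu(1),\qquad\kappa_\nu(1)\le\kappa_\nu(0).
\end{equation}
It follows that $\kappa_\nu(0)\ge1/C$ and $\nu\le C\kappa_\nu(1)$. Since $\sigma_\nu^2\ge\kappa_\nu(0)\kappa_\nu(1)$, we also get $\sigma_\nu^2\asymp\kappa_\nu(1)\asymp\kappa_\nu([1,\infty))$. The family $\kappa_\nu$ is stochastically increasing, so $\sigma_\nu^2\le C\kappa_\mu(1)$ for $\nu\le\mu$. Integrating $I''$ twice gives
\begin{equation}\label{Ilow}
\mu^2/\kappa_\mu(1)\le CI(\mu).
\end{equation}

Let $b(j)=\kappa_\mu((j,\infty))-\kappa((j,\infty))\ge0$, so that $\kappa_\mu=\kappa-\nabla b$ and $\sum b=\mu$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi(j+1)-\varphi(j)=e^{|j|}$. By \eqref{tail}, $\sum\kappa_\nu\varphi^2\le C\sigma_\nu^2$. Hence, by Cauchy--Schwarz,
\[\sum_jb(j)e^{|j|}=\sum_j(\kappa_\mu-\kappa)(j)\varphi(j)=\int_0^\mu\frac{\operatorname{Cov}_{\kappa_\nu}(\varphi(j),j)}{\sigma_\nu^2}\,d\nu\le C\mu .\]
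With \eqref{flat}, \eqref{tail} and the inequality $e^{z/w}-1\le e^z/w$ for $z\ge0$, this shows that $(b*\rho_x)/\rho_x$ and $(\kappa*f)/\rho_x$ are both within $C\mu/w$ of $\mu$. Set
\[\beta_y=\frac{(\kappa*f-b*\rho_x)(y)}{\rho_x(y)},\qquad p_y=\kappa_\mu+\beta_y(\mathbf 1_{\{1\}}-\mathbf 1_{\{0\}}).\]
Then $|\beta_y|\le C\mu/w\le C\kappa_\mu(1)/w$, so $p_y\ge0$ for large $w$. The drifts are $\mu+\beta_y$, and the target is
\[\kappa_\mu*\rho_x-\nabla(\beta\rho_x)=\kappa*(\rho_x-\nabla f)=\kappa*\rho_{x+\mu}.\]
Since $\log(\kappa_\mu/\kappa)$ is affine and the average drift is $\mu$, the cost equals $I(\mu)+\sum_y\rho_x(y)H(p_y|\kappa_\mu)$. Bounding entropy by the chi-square divergence and using \eqref{Ilow}, we get $H(p_y|\kappa_\mu)\le2\beta_y^2/\kappa_\mu(1)\le CI(\mu)/w^2$. It remains to take $w$ large.
\end{proof}

\begin{proof}[Proof of Proposition \ref{gamma}(c)]
Fix $\delta$ and take $w$ from Lemma \ref{move}. Let $m=\lfloor N/2\rfloor$. Given a lifted path $\omega$, put $z_k=\omega(kh)/a$. We build two Markov chains in $\Z^d$, treating the coordinates independently and omitting the coordinate index.

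The forward chain starts from $Y_0=\lfloor z_0\rfloor$ and has marginals $Y_k\sim\kappa^{*(k+N-2m)}*\rho_{z_k}$ for $1\le k\le m$. The backward chain starts from $Y_N=\lfloor z_N\rfloor$ and has marginals $Y_k\sim\kappa^{*(N-k)}*\rho_{z_k}$ for $N>k\ge m$. After the first step, both chains use the moves of Lemma \ref{move}, convolved as in \eqref{conv}. These explicit moves are measurable in $\omega$. The law of the first step is a mixture of integer shifts of $\kappa$. If $\mu$ is the corresponding increment of $z$, convexity bounds its cost by
\begin{equation}\label{first}
\frac{(|\mu|+1)^2+C(1+w^2)+s}{2s}\le(1+\delta)I(\mu)+C_\delta\Big(1+\frac1s\Big).
\end{equation}
Let $\cost(\omega)$ be the total cost of both chains in all coordinates. Jensen's inequality gives
\begin{equation}\label{total}
\tau\cost(\omega)\le(1+\delta)\int_0^T\sum_i\ell(\dot\omega^i)+C_\delta\Big(\tau+\frac\tau s\Big).
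\end{equation}

Let $P^+$ and $P^-$ be the laws of the two chains $x_k=aY_k$ modulo $2\pi$. They give $x_m$ the same law $\bar\rho\in\PP(G)$. Glue them by $\gamma^\omega=P^+P^-/\bar\rho(x_m)$, and set $\gamma=\int\gamma^\omega dQ(\omega)$. Under $\gamma$, the endpoints have law $\pi^a$. An interior point $x_k$ is distributed as $\omega(kh)\sim\Leb$ after an independent translation, a rounding and an independent lattice translation. So $x_k\sim\Leb_a$, and $\gamma\in\Gamma_N^a$.

Reduction modulo $2\pi$ decreases relative entropy and $K$ is even, so
\[\sum\gamma^\omega\log\frac{\gamma^\omega}{\prod_kK(x_{k+1}-x_k)}\le\cost(\omega)-\sum\bar\rho\log\bar\rho\le\cost(\omega)+d\log M .\]
Given $(x_0,x_N)$, the law $\gamma$ is a mixture of the $\gamma^\omega$. By convexity, $H(\gamma|\theta^a)\le\sum\pi^a\log\pi^a+2d\log M+\int\cost\,dQ$. In other words,
\begin{equation}\label{glue}
F(\gamma)\le\int\cost\,dQ .
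\end{equation}
By \eqref{total}, Lemma \ref{norm} and dominated convergence, $\limsup\tau F(\gamma)\le(1+\delta)\E_L(Q)$.

It remains to compare $\gamma$ with $Q$. Along either chain, $aY_k-\omega(kh)$ is the sum of three terms. The first is its value after one step, of mean square at most $C(a^2w^2+\eps h)$. The second is the accumulated error in the drifts, at most $C\delta\int|\dot\omega|$. The third is a martingale, which tends to $0$ uniformly in $L^2$, as in \eqref{drift}. Thus the mean uniform distance between $\omega$ and the interpolated path has upper limit at most $C\delta\,\E(Q)^{1/2}$. A diagonal argument as $\delta\to0$ finishes the proof.
\end{proof}

\subsection{A one-dimensional test case}

Necessity in Theorem \ref{main} is already detected by the reversal of an interval, which is the first numerical experiment of \cite{BCN}. Represent $x^1$ in $[-\pi,\pi)$. Let $X_T(x)=(-x^1,x^2,\dots,x^d)$ if $|x^1|<1$, and $X_T(x)=x$ otherwise. The solution below is due to Brenier \cite{Bre}, and uniqueness on an interval is known, see \cite{BFS}. We include the short argument on the torus.

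\begin{lem}\label{test}
For $\pi_{0,T}=(\mathrm{id},X_T)_\#\Leb$, problem \eqref{brenier} has a unique solution $Q^*$. If $L$ is one of the limits III--VI, there is $Q\in\GIF(\pi_{0,T})$ with $\E(Q)<\infty$ and $\E_L(Q)<\E_L(Q^*)$.
\end{lem}

\begin{proof}
Let $c=\pi/T$ and $q(x)=\frac{c^2}2(1-\dist^2(x^1,0))_+$. On $\GIF(\pi_{0,T})$, minimizing $\E$ amounts to minimizing the mean of $S(\omega)=E(\omega)+\int_0^Tq(\omega)$. If $|\omega^1(0)|\ge1$, the constant path is the only minimizer of $S$ with the prescribed endpoints.

Otherwise let $y$ be the lift of $\omega^1$ with $|y(0)|<1$. If $y(T)\ne-y(0)$, then $S\ge(2\pi-2)^2/2T>c^2T/2$. If $y(T)=-y(0)$, then $q(\omega)\ge\frac{c^2}2(1-y^2)$ and Wirtinger's inequality $\int\dot y^2\ge c^2\int y^2$ give $S\ge c^2T/2$. Equality holds exactly when the other coordinates are constant and
\[y(t)=\xi_1\cos ct+\xi_2\sin ct,\qquad\xi_1^2+\xi_2^2\le1 .\]
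If $\xi$ is uniform on the unit sphere of $\R^3$, then $y(t)$ is uniform on $[-1,1]$ for every $t$. Taking the other coordinates uniform and independent of $\xi$, we obtain a solution $Q^*$. Every solution is therefore carried by these minimizing paths. Incompressibility prescribes the joint law of $(\xi_1\cos ct+\xi_2\sin ct,x^2,\dots,x^d)$ for each $t\in[0,T]$. This determines the Fourier transform of the law of $(\xi_1,\xi_2,x^2,\dots,x^d)$, so $Q^*$ is unique.

Put $\xi(t)=(y(t),\dot y(t)/c,\xi_3)$, which is uniform on the sphere. For $\psi\in C_c^\infty(-1,1)$, let $\Psi_r$ be the area-preserving flow on the sphere generated by $\xi\times\nabla(\xi_1\xi_3\psi(\xi_2))$. The first component of this field is $\zeta=\xi_1(\xi_2\psi-\xi_3^2\psi')$. Replace $y(t)$ by the first component $y_r(t)$ of $\Psi_{r\sin ct}(\xi(t))$. This defines $Q_r\in\GIF(\pi_{0,T})$ with bounded velocities, and
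\[\partial_r\dot y_r(t)\big|_{r=0}=c\big[\zeta\cos ct+(\xi_2\partial_1\zeta-\xi_1\partial_2\zeta)\sin ct\big](\xi(t)).\]
Given $\xi_2=v$, both $\xi_1^2$ and $\xi_3^2$ have mean $(1-v^2)/2$, and $\xi_1^2\xi_3^2$ has mean $(1-v^2)^2/8$. The conditional mean of $\xi_2\partial_1\zeta-\xi_1\partial_2\zeta$ is therefore
\[\frac{3v^2-1}2\psi-v(1-v^2)\psi'+\frac{(1-v^2)^2}8\psi''=\frac18\big((1-v^2)^2\psi\big)''.\]
Since $L$ is locally Lipschitz and $\dot y(t)$ is uniform on $[-c,c]$, we may differentiate under the integral. The term in $\cos ct$ integrates to zero. So the derivative of $\E_L(Q_r)$ at $r=0$ is a positive multiple of
\[\int_{-1}^1L'(cv)\big((1-v^2)^2\psi\big)''\,dv .\]
If this vanished for all $\psi$, then $L$ would be a polynomial on $(-c,c)$, contradicting Lemma \ref{regimes}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Every subsequence has a further subsequence covered by Lemma \ref{regimes}. Under \eqref{A} it follows that $\ell\to v^2/2$. Proposition \ref{gamma} then gives $\Gamma$-convergence of $\tau F$ and compactness, hence convergence of minimizers. Under \eqref{B} we also have $\tau/\eps\to1$. This proves both sufficiency statements.

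For the converses, take the data of Lemma \ref{test}. If \eqref{A} fails, some subsequence is of type III--VI. If $Q^*$ were a cluster point of the minimizers along it, Proposition \ref{gamma}(a),(c) would give $\E_L(Q^*)\le\E_L(Q)$ for all $Q\in\GIF(\pi_{0,T})$ with $\E(Q)<\infty$. This contradicts Lemma \ref{test}.

If \eqref{B} fails, some subsequence is of type II--VI, and we may assume that $\eps/\tau\to\bar c\in[1,\infty]$. Lemma \ref{gauss}(a) gives $(\eps/\tau)\ell(v)\ge v^2/2$, and the table shows that $L(v)>0$ for $v\ne0$. So $\bar cL(v)\ge v^2/2$ for $v\neq0$. By Lemma \ref{regimes}, the inequality is strict on an open subset of $(-\pi/T,\pi/T)$. Along this subsequence, every $\gamma\to Q^*$ thus satisfies
\[\liminf\eps F(\gamma)\ge\bar c\,\E_L(Q^*)>\E(Q^*),\]
and $Q^*$ has no recovery sequence.
\end{proof}

\begin{rem}
Theorem \ref{main} also holds for the other kernel of \cite{BCN}, namely the probability $\tilde K$ on $G$ proportional to $\exp(-\dist^2(x,0)/2\eps h)$. Indeed, comparing the periodized Gaussian with its largest term gives $|\log(K/\tilde K)|\le C(\eps h+\dist^2(x,0))$. By \eqref{Hm}, \eqref{drift} and time reversal, the corresponding functional satisfies $\tau|\tilde F-F|\le o(1)(1+|\tau F|)$ uniformly on $\Gamma^a_N$. So Proposition \ref{gamma} holds for $\tilde F$.
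\end{rem}

\section{Error estimates}\label{sec-rate}

From now on, constants depend only on $d$ and $T$.

\subsection{Time discretization}

We use the following inequality for the quadratic Wasserstein distance \cite[Theorem 1]{Pey}. For every $\nu\in\PP(\T^d)$,
\begin{equation}\label{peyre}
W_2(\nu,\Leb)\le2\|\nu-\Leb\|_{\dot H^{-1}}=2\sup\Big\{\int\varphi\,d(\nu-\Leb):\ \varphi\in C^1,\ \int|\nabla\varphi|^2d\Leb\le1\Big\}.
\end{equation}
We first show that an optimal plan spreads its energy evenly in time. The splitting step in the proof is a weak discrete relative of Shnirelman's inequality \cite{Shn,SZ}.

\begin{lem}\label{equi}
If $\gamma$ solves \eqref{VN}, then $e_k:=\int\dist^2(x_k,x_{k+1})\,d\gamma\le Ch^2$ for every $k$.
\end{lem}

\begin{proof}
Fix $k$, and write $x_{k+1}=x_k+D$ with $|D|=\dist(x_k,x_{k+1})$. We split this step into $2R$ steps by moving a fraction $1/R$ of the particles at a time. Let $S$ be uniform on $\{1,\dots,R\}$ and $B$ uniform in the unit ball, both independent of everything else. For $0\le j\le R$, set $z_j=x_{k+1}$ if $S\le j$, and $z_j=x_k$ otherwise. Then $z_j\sim\Leb$. For $1\le j\le R$, set $z_{j-1/2}=x_k+D/2+|D|B/4$ if $S=j$, and $z_{j-1/2}=z_j$ otherwise. The mean square lengths of the two steps through $z_{j-1/2}$ add up to at most $5e_k/8R$.

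The law of $z_{j-1/2}$ is $\Leb+(\nu-\Leb)/R$, where $\nu$ is the law of $x_k+D/2+|D|B/4$. Let $\mathcal M$ be the Hardy--Littlewood maximal operator. Integration along rays shows that the mean of $|\varphi-\varphi(x)|$ over the ball of center $x$ and radius $r$ is at most $r\mathcal M|\nabla\varphi|(x)$. Since $x_k\sim\Leb$ and $\mathcal M$ is bounded on $L^2(\T^d)$,
\[\Big|\int\varphi\,d(\nu-\Leb)\Big|\le4^d\,\EE\big[|D|\,\mathcal M|\nabla\varphi|(x_k)\big]\le C\sqrt{e_k}\,\|\nabla\varphi\|_{L^2}.\]
By \eqref{peyre}, we can give $z_{j-1/2}$ the law $\Leb$ by moving it at most $C\sqrt{e_k}/R$ in $L^2$. The mean square lengths of the $2R$ steps then add up to at most $(\sqrt{5/8}+C/\sqrt R)^2e_k$. We fix $R=R(d)$ so that this is at most $\frac34e_k$.

To return to $N$ steps, merge $2R-1$ disjoint pairs of other consecutive steps. Merging steps $j$ and $j+1$ adds at most $e_j+e_{j+1}$. For $N>4R$, we choose the cheapest pairs among at least $(N-3)/2$ disjoint ones. Optimality of $\gamma$ gives $e_k/4\le CN^{-1}\sum_je_j\le Ch^2$. For $N\le4R$ the claim is trivial.
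\end{proof}

\begin{proof}[Proof of \eqref{rate1}]
We compare $V_{2N}$ with $V_N$. As in \cite{Shn,Bar}, we smooth by a random translation, which preserves incompressibility. Take an optimal plan, with increments $D_k$ as above, and an independent standard Gaussian vector $\Xi$. Put
\[r=h^{\frac2{d+2}},\qquad\phi(z)=(1+z)^{2/5}-1,\qquad\delta_k=r\phi\Big(\frac{\min(kh,T-kh)}r\Big).\]
The points $x_k+\delta_k\Xi$ define a plan in $\Gamma_N(\pi_{0,T})$. Let $\nu_k$ be the law of the midpoint $x_k+D_k/2+\bar\delta_k\Xi$, where $\bar\delta_k=(\delta_k+\delta_{k+1})/2$. In each step insert a point of law $\Leb$, optimally coupled with this midpoint. The parallelogram identity gives
\begin{equation}\label{double}
V_{2N}\le V_N+\frac d{2h}\sum_k(\delta_{k+1}-\delta_k)^2+\frac2h\sum_kW_2^2(\nu_k,\Leb).
\end{equation}
Since $\phi'\in L^2(0,\infty)$, the second term on the right is at most $Cr$.

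Comparison with $x_k+\bar\delta_k\Xi\sim\Leb$ gives $W_2^2(\nu_k,\Leb)\le e_k/4$. Moreover, for $l\in\Z^d\setminus\{0\}$ we have $\EE e^{il\cdot x_k}=\EE e^{il\cdot x_{k+1}}=0$. Hence
\[\big|\EE e^{il\cdot(x_k+D_k/2)}\big|=\Big|\EE\Big[e^{il\cdot(x_k+D_k/2)}\Big(1-\cos\frac{l\cdot D_k}2\Big)\Big]\Big|\le\frac{|l|^2e_k}8 .\]
By \eqref{peyre},
\[W_2^2(\nu_k,\Leb)\le e_k^2\sum_l|l|^2e^{-\bar\delta_k^2|l|^2}\le Ce_k^2\,\bar\delta_k^{-d-2}.\]
By Lemma \ref{equi}, the last term of \eqref{double} is at most $C\sum_kh\min(1,(r/\bar\delta_k)^{d+2})$. The function $\min(1,\phi^{-d-2})$ is nonincreasing and integrable on $(0,\infty)$, so this sum is at most $C(h+r)\le Cr$.

Thus $V_{2N}-V_N\le Ch^{2/(d+2)}$. Summing over $N,2N,4N,\dots$ proves \eqref{rate1}.
\end{proof}

\begin{rem}\label{lower}
The exponent in \eqref{rate1} cannot exceed $1$. Let $X_T$ shift $x^1$ by $\frac\pi2\operatorname{sgn}\sin(2Nx^1)$. Motion along straight lines is incompressible at the times $kh$, so $V_N=\pi^2/8T$. At time $h/2$, however, the two families of stripes coincide, and a quarter of the torus lies at distance at least $\pi/8N$ from them. In an incompressible flow, at least a quarter of the paths therefore leave their straight line by that distance within time $h/2$. Each of these paths has action at least $V_N+1/(CN)$, and the others have action at least $V_N$. Hence $V-V_N\ge1/(CN)$.
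\end{rem}

\subsection{Noise and mesh}

\begin{lem}\label{davies}
Let $2\le n\le N$, $k_j=\lfloor jN/n\rfloor$ and $h_j=(k_j-k_{j-1})h$. If $\Ent(\pi_{0,T})<\infty$ and $\gamma\in\Gamma_N(\pi_{0,T})$, then
\[\eps H(\gamma|\theta)-\eps\Ent(\pi_{0,T})\ge\min_{\Gamma_n(\pi_{0,T})}\EE\sum_{j=1}^n\frac{\dist^2(y_{j-1},y_j)}{2h_j}-C\eps\log\frac n\eps .\]
\end{lem}

\begin{proof}
Let $q_1,\dots,q_{n-1}$ be Lipschitz functions, and define
\begin{align*}
c^q(y_0,y_n)&=\min_{y_1,\dots,y_{n-1}}\Big[\sum_{j=1}^n\frac{\dist^2(y_{j-1},y_j)}{2h_j}+\sum_{j=1}^{n-1}q_j(y_j)\Big],\\
Z^q(y_0,y_n)&=\int\prod_{j=1}^ng_{\eps h_j}(y_j-y_{j-1})\prod_{j=1}^{n-1}e^{-q_j(y_j)/\eps}\,d\Leb(y_j).
\end{align*}
Keep only the points $y_j=x_{k_j}$, and apply the Gibbs inequality conditionally on the endpoints. This bounds the left-hand side of the lemma from below by $-\eps\int\log Z^q\,d\pi_{0,T}-\sum_j\int q_j\,d\Leb$. By multi-marginal Kantorovich duality \cite{Kel}, the minimum on the right equals $\sup_q[\int c^q\,d\pi_{0,T}-\sum_j\int q_j\,d\Leb]$. So it suffices to prove that
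\begin{equation}\label{Z}
Z^q\le C(n/\eps)^de^{-c^q/\eps}.
\end{equation}

We use the integrated maximum principle, which goes back to Aronson \cite{Aro}. If $\partial_tf=\frac\eps2\Delta f$ and $\Phi$ is Lipschitz with $\partial_t\Phi+\frac12|\nabla\Phi|^2=0$ almost everywhere, then
\[\frac d{dt}\int f^2e^{2\Phi/\eps}\,d\Leb=-\frac1\eps\int|\eps\nabla f+f\nabla\Phi|^2e^{2\Phi/\eps}\,d\Leb\le0 .\]
Start from $f=g_{\eps h_1}(\cdot-y_0)$ and $\Phi=\dist^2(\cdot,y_0)/2h_1$ at time $k_1h$. At each time $k_jh$ with $1\le j<n$, replace $(f,\Phi)$ by $(fe^{-q_j/\eps},\Phi+q_j)$. In between, evolve $f$ by the heat equation and $\Phi$ by the Hopf--Lax formula. The norm $\|fe^{\Phi/\eps}\|_{L^2}$ never increases.

For $t\le T$ we have $g_t\le Ct^{-d/2}e^{-\dist^2(\cdot,0)/2t}$, and $h_j\ge T/2n$. So this norm is at most $C(n/\eps)^{d/2}$. After the last replacement, the same Gaussian bound gives
\[Z^q(y_0,y_n)=\int g_{\eps h_n}(y_n-\cdot)f\,d\Leb\le C(n/\eps)^{d/2}e^{-c^q(y_0,y_n)/\eps}\,\|fe^{\Phi/\eps}\|_{L^2}.\]
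This proves \eqref{Z}.
\end{proof}

\begin{proof}[Proof of \eqref{rate2}]
\emph{Upper bound.} Let $Q$ solve \eqref{brenier}. If $a>0$, repeat the construction leading to \eqref{glue} with $w=0$. To move from $\rho_x$ to $\kappa*\rho_{x+\mu}$, add $\lfloor x+\mu+U\rfloor-\lfloor x+U\rfloor$ and an independent variable of law $\kappa$. The first summand has mean $\mu$ and variance at most $\frac14$, so by convexity the cost is at most $(\mu^2+\frac14)/2s$. The two initial steps are bounded by the left-hand side of \eqref{first}. Since $\eps/s=a^2/h$ and $\EE|\omega(t+h)-\omega(t)|\le\sqrt{2hV}$, we get
\[\eps\min F\le V+C(u^2+u\sqrt h+\eps)\le V+C(u^2+h+\eps).\]

If $a=0$, follow \cite{BM} and take $x_k=\omega(kh)+\sqrt\eps B_{kh}$, with $B$ an independent Brownian bridge on $[0,T]$. Given the lifted path $\omega$, the entropy of $(x_1,\dots,x_{N-1})$ relative to the product of the $N$ Euclidean heat kernels is
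\[\sum_k\frac{|\omega(kh+h)-\omega(kh)|^2}{2\eps h}+\frac d2\log(2\pi\eps T).\]
Projection to the torus and convexity give $\eps\min F\le V+C\eps$.

\emph{Lower bound.} Suppose first that $a>0$, and let $\gamma\in\Gamma_N^a$. Lift $\gamma$ as in the proof of Proposition \ref{gamma}(a), and add to its points independent vectors $aU_k$, with $U_k$ uniform on $[0,1)^d$. In each coordinate,
\[\EE\frac{(j+U_k^i-U_{k-1}^i)^2}{2s}+\frac12\log(2\pi s)\le-\log\kappa(j)+\frac1{12s},\]
because $\Theta(0)\ge\sqrt{2\pi s}$. So the entropy of the new path, relative to the Euclidean Gaussian walk started uniformly in $[0,2\pi)^d$, is at most $H(\gamma|\theta^a)+dN/12s$. Its projection $\hat\gamma$ to the torus belongs to $\Gamma_N(\hat\pi)$, where $\hat\pi$ spreads $\pi^a$ uniformly over pairs of cells. Since $\Ent(\hat\pi)=H(\pi^a|\Leb_a\otimes\Leb_a)$ and $\eps N/s=Tu^2$,
\begin{equation}\label{jitter}
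\eps F(\gamma)\ge\eps H(\hat\gamma|\theta)-\eps\Ent(\hat\pi)-Cu^2 .
\end{equation}
If $a=0$, this holds with $\hat\gamma=\gamma$, $\hat\pi=\pi_{0,T}$ and $u=0$.

Let $n_0=\lceil\eps^{-(d+2)/2}\rceil$. Apply Lemma \ref{davies} to $\hat\gamma$, with $n=N$ if $N\le n_0/\eps$ and $n=n_0$ otherwise. In both cases $h_j\le(1+\eps)T/n$ and $\log n\le C|\log\eps|$. Let $\hat V_n$ be the value \eqref{VN} with $n$ steps and data $\hat\pi$. Then \eqref{jitter} gives
\[\eps F(\gamma)\ge\hat V_n-C\big(\eps|\log\eps|+u^2\big).\]

In an optimal plan for $\hat V_n$, redraw the endpoints within their pair of cells according to $\pi_{0,T}$. Each endpoint moves by at most $\sqrt d\,a$, and each step has mean square length at most $C/n$. Hence
\[V_n\le\hat V_n+C(a\sqrt n+a^2n)\le\hat V_n+C(u^2+h).\]
Finally, \eqref{rate1} gives $V_n\ge V-C(h^{2/(d+2)}+\eps)$. This completes the proof of Theorem \ref{rate}.
\end{proof}

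\begin{rem}
Both theorems use the translation invariance of the torus. Domains with boundary are not treated here.
\end{rem}

\begin{thebibliography}{99}\small
\bibitem{ACLZ} M. Arnaudon, A. B. Cruzeiro, C. L\'eonard, J.-C. Zambrini, An entropic interpolation problem for incompressible viscous fluids, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56 (2020).
\bibitem{Arn} V. Arnold, Sur la g\'eom\'etrie diff\'erentielle des groupes de Lie de dimension infinie et ses applications \`a l'hydrodynamique des fluides parfaits, \emph{Ann. Inst. Fourier} 16 (1966).
\bibitem{Aro} D. G. Aronson, Bounds for the fundamental solution of a parabolic equation, \emph{Bull. Amer. Math. Soc.} 73 (1967).
\bibitem{Bar} A. Baradat, Continuous dependence of the pressure field with respect to endpoints for ideal incompressible fluids, \emph{Calc. Var. Partial Differential Equations} 58 (2019).
\bibitem{BM} A. Baradat, L. Monsaingeon, Small noise limit and convexity for generalized incompressible flows, Schr\"odinger problems, and optimal transport, \emph{Arch. Ration. Mech. Anal.} 235 (2020); arXiv:1810.12036.
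\bibitem{BCN} J.-D. Benamou, G. Carlier, L. Nenna, Generalized incompressible flows, multi-marginal transport and Sinkhorn algorithm, \emph{Numer. Math.} 142 (2019). Numbering refers to arXiv:1710.08234.
\bibitem{Ber} R. J. Berman, The Sinkhorn algorithm, parabolic optimal transport and geometric Monge--Amp\`ere equations, \emph{Numer. Math.} 145 (2020).
\bibitem{BFS} M. Bernot, A. Figalli, F. Santambrogio, Generalized solutions for the Euler equations in one and two dimensions, \emph{J. Math. Pures Appl.} 91 (2009).
\bibitem{Bre} Y. Brenier, The least action principle and the related concept of generalized flows for incompressible perfect fluids, \emph{J. Amer. Math. Soc.} 2 (1989).
\bibitem{DR} \emph{Duality and regularity for the Br\"odinger problem}, preprint, arXiv:2612.49370.
\bibitem{DE} P. Dupuis, R. S. Ellis, \emph{A Weak Convergence Approach to the Theory of Large Deviations}, Wiley, 1997.
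\bibitem{HS} A. Hraivoronska, F. Santambrogio, Convergence of the fully discrete JKO scheme, arXiv:2504.13513.
\bibitem{Kel} H. G. Kellerer, Duality theorems for marginal problems, \emph{Z. Wahrsch. Verw. Gebiete} 67 (1984).
\bibitem{Kem} A. W. Kemp, Characterizations of a discrete normal distribution, \emph{J. Statist. Plann. Inference} 63 (1997).
\bibitem{Leo} C. L\'eonard, Lazy random walks and optimal transport on graphs, \emph{Ann. Probab.} 44 (2016).
\bibitem{MS} D. Matthes, B. S\"ollner, Discretization of flux-limited gradient flows: $\Gamma$-convergence and numerical schemes, arXiv:1910.09843.
\bibitem{MM} Q. M\'erigot, J.-M. Mirebeau, Minimal geodesics along volume preserving maps, through semi-discrete optimal transport, arXiv:1505.03306.
\bibitem{Pey} R. Peyre, Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance, \emph{ESAIM Control Optim. Calc. Var.} 24 (2018).
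\bibitem{SZ} S. Schiffer, M. Zizza, On incompressible flows in discrete networks and Shnirelman's conjecture, preprint, 2024.
\bibitem{Shn} A. I. Shnirelman, Generalized fluid flows, their approximation and applications, \emph{Geom. Funct. Anal.} 4 (1994).
\bibitem{YKS} R. Yao, Y.-H. Kim, G. Schiebinger, Convergence rate of the solution of multi-marginal Schr\"odinger bridge problem with marginal constraints from SDEs, arXiv:2507.09151.
\end{thebibliography}

\end{document}
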